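# On the geometry that determines the performance of affine policies in two-stage adaptive optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-stage adaptive linear optimization with $m$ constraints, non-negative costs, and a right hand side ranging over a compact convex set $\mathcal U\subset\mathbb R^m_+$. Bertsimas and Goyal asked which geometric property governs the loss incurred by affine policies. For every such $\mathcal U$ we determine the worst ratio $\rho(\mathcal U)$ of affine to fully-adaptable cost, over instances with any number of variables. It is the largest trace of a map that reflects $\mathcal U$ into the cone over $\mathcal U$. For a polytope given by inequalities, it is the value of a linear program of polynomial size. If $\mathcal U$ is down-monotone and scaled to have unit coordinate maxima, then $\rho(\mathcal U)$ is within a factor two of the largest coordinate sum of a point common to $\mathcal U$ and its polar. If the recourse matrix is also non-negative with no zero row, a similar formula gives the affine cost of each individual instance within a factor two.

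We then determine how closely good performance ties $\mathcal U$ to a simplex. The ratio is one exactly when $\mathcal U$ is affinely dominated by a simplex inside it. In general such a domination exists after scaling by $\exp(O(\sqrt{\log m\,\log 2\rho}))$. Among sets with $\rho\le\lambda$, this loss is best possible up to the constant in the exponent for $2\le\lambda\le m^{c}$, where $c>0$ is absolute.

**Keywords** Robust optimization · Affine policies · Convex geometry

## 1 Introduction

This paper asks how much affine policies lose on a given uncertainty set. The set is usually fixed early in the modeling process and then reused with different costs and constraints. One would therefore like to tell from the set alone whether affine policies can be trusted.

We work with the problem $\Pi_{Adapt}(\mathcal U)$ of Bertsimas and Goyal [5]:
$$
\begin{aligned}
z_{Adapt}(\mathcal U)=\min\ & c^Tx+\max_{b\in\mathcal U}d^Ty(b)\\
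& Ax+By(b)\ge b,\qquad x,\,y(b)\ge0,\qquad\forall b\in\mathcal U .
\end{aligned}\tag{1}
$$
Here $A\in\mathbb R^{m\times n_1}$ and $B\in\mathbb R^{m\times n_2}$ have arbitrary signs, $c,d\ge0$, and $\mathcal U\subset\mathbb R^m_+$ is non-empty, compact and convex. The value under the restriction $y(b)=Pb+q$ is $z_{Aff}(\mathcal U)$. Let $\rho(\mathcal U)$ be the least number such that
$$z_{Aff}(\mathcal U)\le\rho(\mathcal U)\,z_{Adapt}(\mathcal U)$$
for all $n_1,n_2$ and all feasible data $(A,B,c,d)$.

We assume that no coordinate vanishes identically on $\mathcal U$. Rescaling constraints does not change $\rho$, so we normalize
$$\max_{b\in\mathcal U}b_j=1,\qquad j=1,\dots,m.$$
Let $\beta^j\in\mathcal U$ attain the $j$th maximum, and let $\bar b=\frac1m\sum_j\beta^j$. Then $\bar b\ge e/m$, where $e$ is the vector of ones. We write $e_j$ for the unit vectors, and
$$\mathcal U^{\downarrow}=\{x\ge0: x\le b\text{ for some }b\in\mathcal U\},\qquad \mathcal U^\circ=\{w\ge0: w^Tb\le1\ \ \forall b\in\mathcal U\}.$$
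The set $\mathcal U$ is *down-monotone* if $\mathcal U=\mathcal U^\downarrow$. The set $\mathcal U^\circ$ is its *polar*, or anti-blocker [12]. By separation, $\mathcal U^{\circ\circ}=\mathcal U^\downarrow$.

Problem (1) is hard to approximate [11], whereas the best affine policy can be computed efficiently [3]. Bertsimas and Goyal [5] proved that affine policies are optimal on simplices and can lose a factor close to two on sets with $m+3$ extreme points. They bounded the loss by $3\sqrt m$ when $A\ge0$, and constructed sets with loss $\Omega(m^{1/2-\delta})$. The non-zero extreme points of these sets lie near the unit hypersphere, and they asked for the geometric property behind this behavior.

Later work gave sufficient conditions for good performance. Bertsimas, Goyal and Sun [6] bounded the loss of static solutions by the symmetry of $\mathcal U$. Bertsimas and Bidkhori [4] bounded that of affine policies using symmetry and approximation by simplices. For $B\ge0$, El Housni and Goyal analyzed random instances [9] and proved a bound of $O(\log n_2/\log\log n_2)$ for budget sets [10]. El Housni, Foussoul and Goyal [8] treated sets with several packing constraints. Ben-Tal, El Housni and Goyal [2] built piecewise affine policies from dominating simplices, a device also used in [5, Sect. 6].

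In the other direction, Leclère [18] recently characterized exact optimality of affine policies when every row may have an arbitrary affine right hand side. To our knowledge, the ratio in (1) was not known for an arbitrary given set, even up to a constant factor.

Our results are the following.

1. **(Exact ratio)** For every $\mathcal U$, the ratio $\rho(\mathcal U)$ equals the geometric invariant in (2). One list of scenarios and affine weights, chosen without seeing the data, achieves this ratio on all instances. For a polytope given by inequalities, a linear program computes the ratio and the list.

2. **(The hypersphere)** Let $h(\mathcal U)=\max\{e^Tx:x\in\mathcal U^\downarrow\cap\mathcal U^\circ\}$. Then $\rho\le h$ for every set, and $\rho\ge h/2$ for down-monotone sets. The non-negative part of the Euclidean ball maximizes $h$ because it is its own polar.

3. **(Individual instances)** If $\mathcal U$ is down-monotone and $B\ge0$ has no zero row, an explicit formula gives $z_{Aff}(\mathcal U)$ within a factor two.

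4. **(Optimality)** We characterize the sets with $\rho=1$. For full-dimensional polytopes with $m+1+t$ extreme points we prove $\rho\le t+1$, which is sharp for every $t$.

5. **(Converse to the simplex theorem)** Every $\mathcal U$ is affinely dominated by the convex hull of $m+1$ of its points, scaled by $\exp(O(\sqrt{\log m\log2\rho}))$.

6. **(Matching lower bound)** The order of this exponent is optimal among sets with $\rho\le\lambda$, for $2\le\lambda\le m^c$. Moreover, for each $\varepsilon>0$ there are sets with $\rho\le1+\varepsilon$ on which domination by a simplex requires arbitrarily large scaling.

The instances that witness $\rho(\mathcal U)$ may have exponentially many second-stage variables. Our lower bounds are therefore consistent with the bounds of [8, 10], which depend on $n_2$. The third result applies to instances of every size.

Sections 2 to 7 prove these six results in order.

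## 2 The exact performance ratio for a general uncertainty set

In this section we identify $\rho(\mathcal U)$ with two geometric quantities. One certifies upper bounds and the other lower bounds.

**Definition 1** An *affine cover* of $\mathcal U$ with *factor* $\lambda$ consists of points $v^1,\dots,v^N\in\mathcal U$ and affine functions $p_1,\dots,p_N$, non-negative and summing to one on $\mathcal U$, such that
$$b\le\lambda\Phi(b)\quad\forall b\in\mathcal U,\qquad\text{where }\Phi(b)=\sum_ip_i(b)v^i .$$

To construct a cover, it suffices to dominate $b$ using non-negative affine weights whose sum is at most $\lambda$. The unused weight can be placed on any of the points.

The second quantity is
$$
\begin{aligned}
\tau(\mathcal U)=\max\ &\sum_{j=1}^m x_j\,g^j_j\\
&b^0-\sum_{j=1}^m x_jb_j\,g^j\in(1-x^Tb)\,\mathcal U\qquad\forall b\in\mathcal U,\\
&x\in\mathcal U^\circ,\qquad b^0,g^1,\dots,g^m\in\mathcal U .
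\end{aligned}\tag{2}
$$
To interpret it, let $\mathcal C=\{(t,tb):t\ge0,\ b\in\mathcal U\}$, with coordinates numbered $0,\dots,m$. Let $G$ have columns $G_j=x_j(1,g^j)\in\mathcal C$. The constraint says that the reflected image $(1,b^0)-G\,\mathcal U$ lies in $\mathcal C$. The objective is $\operatorname{tr}G=\sum_{j=1}^m(G_j)_j$.

**Theorem 1** *For every $\mathcal U$,*
$$\rho(\mathcal U)=\tau(\mathcal U)=\min\{\lambda:\mathcal U\text{ has an affine cover with factor }\lambda\}.$$
*If $\mathcal U$ is a polytope given by $L$ inequalities, a linear program of polynomial size yields this value and an optimal cover with at most $L+1$ points.*

We first turn a cover into a policy.

**Lemma 1** *A cover with factor $\lambda$ implies $\rho(\mathcal U)\le\lambda$. The least factor is attained by a cover with at most $(m+1)^2$ points.*

*Proof* Given a feasible solution $x^*,y^*(\cdot)$ of (1), set
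$$x=\lambda x^*,\qquad y(b)=\lambda\sum_ip_i(b)\,y^*(v^i).$$
This solution is affine and non-negative, and $Ax+By(b)\ge\lambda\Phi(b)\ge b$. Its cost is at most $\lambda$ times the original cost.

The affine maps $b\mapsto p_i(b)(1,v^i)$ lie in a space of dimension at most $(m+1)^2$. By Carathéodory's theorem for cones, their sum is a non-negative combination of that many of them. This gives a cover with the same factor. Covers of this size with bounded factor form a compact set, so the minimum is attained. □

The policy uses $y^*$ only at the points $v^i$. It can thus be obtained by solving (1) on these scenarios alone.

**Lemma 2** $\tau(\mathcal U)\le\rho(\mathcal U)$.

*Proof* Fix $\eta>0$. Let $V\subset\mathcal U$ consist of $\bar b$ and a finite $(\eta/m)$-net in the maximum norm. Each $b\in\mathcal U$ satisfies $b\le v+\eta\bar b$ for some $v\in V$. Take $A=0$, $c=0$ and $d=e$, and let the columns of $B$ be the points of $V$. Then $z_{Adapt}\le1+\eta$.

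Take a feasible affine policy $y$ and a feasible solution of (2). Apply the constraint of (2) at $b=v$. It expresses $b^0$ as a convex combination of points of $\mathcal U$, with weight $x_jv_j$ on $g^j$. Since $y_v$ is affine and non-negative on $\mathcal U$,
$$y_v(b^0)\ge\sum_jx_jv_j\,y_v(g^j).$$
Summing over $v\in V$ gives
$$d^Ty(b^0)\ge\sum_jx_j\,(By(g^j))_j\ge\sum_jx_jg^j_j .$$
Hence $z_{Aff}\ge\tau(\mathcal U)$, and we let $\eta\to0$. □

This summation is an instance of weak duality for affine policies [1, 18]. It remains to show that $\tau$ is achieved by covers.

*Proof of Theorem 1* Identify affine functions on $\mathcal U$ with linear functionals on the span of $\mathcal C$. The constant $1$ becomes the coordinate $z_0$. Let $\mathcal F$ be the convex set of maps $\Phi=\sum_ip_iv^i$, where $v^i\in\mathcal U$ and the $p_i$ are non-negative and sum to one on $\mathcal U$.

For a non-zero $G$ with columns in $\mathcal C$, put
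$$s(G)=\min\{z_0: z-Gb\in\mathcal C\ \ \forall b\in\mathcal U\}.$$
The minimum is attained and positive. By homogeneity, $\operatorname{tr}G\le\tau\,s(G)$.

The constraints defining $s(G)$ can be written as $p(z)\ge p(Gb)$, where $b\in\mathcal U$ and $p$ is a unit vector of the dual cone in the span of $\mathcal C$. This index set is compact. A large multiple of a relative interior point of $\mathcal C$ is strictly feasible. The optimality conditions of semi-infinite programming [15] therefore express the objective $z_0$ as a finite sum $\sum_ip_i(z)$ of dual cone elements. Each $p_i$ is active at the optimum for some $v^i\in\mathcal U$. For the corresponding $\Phi\in\mathcal F$,
$$s(G)=\sum_ip_i(Gv^i)=\sum_j\Phi(G_j)_j .$$
Consequently,
$$\sup_{\Phi\in\mathcal F}\ \sum_j\big(\tau\,\Phi(G_j)_j-(G_j)_j\big)\ge0 .$$

The expression is affine in each of $\Phi$ and $G$. Apply the minimax theorem, with $G$ ranging over the compact convex set given by $G_j\in\mathcal C$ and $\sum_j(G_j)_0=1$. For every $\eta>0$, a single $\Phi$ makes the expression at least $-\eta$ for all these $G$. Taking $G$ with one non-zero column $(1,b)$ gives
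$$b\le\tau\Phi(b)+\eta e\le\tau\Phi(b)+\eta m\bar b .$$
This is a cover with factor $\tau+\eta m$. Together with Lemmas 1 and 2, it proves both equalities.

Now let $\mathcal U=\{b:Rb\le r\}$. Let $s_\ell(b)=r_\ell-R_\ell b$ for $1\le\ell\le L$, and let $s_0=1$. Minimize $\lambda$ over $(t_\ell,z^\ell)$, $0\le\ell\le L$, subject to
$$t_\ell\ge0,\qquad Rz^\ell\le t_\ell r,\qquad \sum_\ell s_\ell(b)t_\ell\le\lambda,\qquad\sum_\ell s_\ell(b)z^\ell\ge b\qquad\forall b\in\mathcal U .$$
A feasible solution gives a cover with points $z^\ell/t_\ell$. Terms with $t_\ell=0$ have $z^\ell=0$ and are dropped.

Conversely, given a cover, Farkas' lemma yields $\lambda p_i=\sum_\ell a_{i\ell}s_\ell$ with $a_{i\ell}\ge0$. Then $(t_\ell,z^\ell)=\sum_ia_{i\ell}(1,v^i)$ is feasible. Dualizing the $m+1$ robust constraints gives a linear program of polynomial size. □

*Remark 1* Our examples can be made full-dimensional, as required in [5]. Successively add points $0\le v\le\bar b$ outside the current affine hull, and call the resulting convex hull $\mathcal U'$. The affine map $\Psi:\mathcal U'\to\mathcal U$ that fixes $\mathcal U$ and sends the new points to $\bar b$ satisfies $\Psi(b)\ge b$. Covers and dominating sets of points transfer in both directions through $\Psi$. For a polytope, the number of extreme points minus the dimension is unchanged.

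## 3 Down-monotone sets and the hypersphere

For down-monotone sets, a single vector can replace the matrix in (2) at the cost of a factor two. Recall that $h(\mathcal U)=\max\{e^Tx:x\in\mathcal U^\downarrow\cap\mathcal U^\circ\}$.

**Theorem 2** *For every $\mathcal U$ we have $\rho(\mathcal U)\le h(\mathcal U)$. If $\mathcal U$ is down-monotone, then*
$$\tfrac12h(\mathcal U)\le\rho(\mathcal U)\le h(\mathcal U).$$

*Proof* By the minimax theorem,
$$h=\max_{b\in\mathcal U,\,w\in\mathcal U^\circ}\sum_j\min(b_j,w_j)=\min_{\theta\in[0,1]^m}\Big(\max_{b\in\mathcal U}\theta^Tb+\max_{w\in\mathcal U^\circ}(e-\theta)^Tw\Big).$$
Take an optimal $\theta$, and call the two inner maxima $h_1$ and $h_2$. Since $\mathcal U^{\circ\circ}=\mathcal U^\downarrow$, some $v^0\in\mathcal U$ satisfies $e-\theta\le h_2v^0$. For $b\in\mathcal U$ we have $b\le e$ and $h-\theta^Tb\ge h_2$. Therefore
$$b\le\sum_j\theta_jb_j\,\beta^j+(h-\theta^Tb)\,v^0 ,$$
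which is a cover with factor $h$.

Suppose that $\mathcal U$ is down-monotone, and let $x$ attain $h$. In (2), use the weights $x/2$, the points $g^j=e_j$ and the center $b^0=x/2$. For $b\in\mathcal U$,
$$b^0-\tfrac12\sum_jx_jb_je_j\ \in\ \tfrac12\mathcal U\ \subseteq\ (1-\tfrac12x^Tb)\,\mathcal U .$$
This solution is feasible and has value $h/2$. □

The theorem accounts for the role of the hypersphere. Every $x\in\mathcal U^\downarrow\cap\mathcal U^\circ$ satisfies $x^Tx\le1$. Thus, whatever $\mathcal U$ is, the intersection lies in the non-negative part of the Euclidean ball, and $h\le\sqrt m$. When $\mathcal U$ is that part of the ball, it is its own polar and the intersection is as large as possible.

If $\mathcal U$ is down-monotone and permutation-invariant, averaging shows that $x$ may be taken proportional to $e$. Writing $\Gamma=\max_{b\in\mathcal U}e^Tb$, we obtain
$$h(\mathcal U)=\min(\Gamma,m/\Gamma).$$
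This covers the budget set with budget $\Gamma$. For the non-negative $\ell_p$ ball it gives $\min(m^{1/p},m^{1-1/p})$.

The lower bound does need down-monotonicity. Split the coordinates into $\sqrt m$ blocks of size $\sqrt m$, and let $\mathcal U$ be the convex hull of the block indicators. This simplex has $\rho=1$ and $h=\sqrt m$.

## 4 The cost of affine policies on each instance when $B\ge0$

We next give a formula for individual instances. Suppose that $B\ge0$ has no zero row, and put
$$\nu_j=\min_{i:B_{ji}>0}\frac{d_i}{B_{ji}},\qquad\mathcal W=\{w\ge0:A^Tw\le c,\ B^Tw\le d\}.$$

**Theorem 3** *If $\mathcal U$ is down-monotone and $B\ge0$ has no zero row, then*
$$\tfrac12\zeta\le z_{Aff}(\mathcal U)\le\zeta,\qquad\text{where }\ \zeta=\max_{b\in\mathcal U,\,w\in\mathcal W}\ \sum_j\min(w_j,\nu_jb_j).$$

The upper bound uses a static solution together with the cheapest separate response to each coordinate. Policies of this form appear in [10]. The theorem shows that they are within a factor two of the best affine policy on every such instance.

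*Proof* The set $\mathcal W$ is non-empty and compact. The minimax theorem and linear programming duality give
$$\zeta=\min\Big\{c^Tx+d^Tq+\max_{b\in\mathcal U}\sum_j\nu_j\theta_jb_j:\ Ax+Bq\ge e-\theta,\ \ x,q\ge0,\ \ \theta\in[0,1]^m\Big\}.\tag{3}$$
Choose $u^j\ge0$ with $Bu^j\ge e_j$ and $d^Tu^j=\nu_j$. A solution of (3) yields the feasible affine policy $y(b)=q+\sum_j\theta_jb_ju^j$ at the same cost. Hence $z_{Aff}\le\zeta$.

Conversely, let $x$ and $y(b)=Pb+q$ be feasible. The scenario $b=0$ gives $q\ge0$ and $s:=Ax+Bq\ge0$. With $\theta_j=\max(0,1-s_j)$, the triple $(x,q,\theta)$ is feasible in (3).

Write $P=P^+-P^-$ in terms of its entrywise positive and negative parts. The scenario $e_j$ gives $(BP^+e_j)_j\ge\theta_j$, and so $d^TP^+e_j\ge\nu_j\theta_j$.

Fix $b\in\mathcal U$ and a row $i$ of $P$, and set to zero every $b_j$ with $P_{ij}\ge0$. The resulting point is in $\mathcal U$, and non-negativity of $y_i$ there gives $(P^-b)_i\le q_i$. It follows that
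$$\sum_j\nu_j\theta_jb_j\le d^TP^+b\le d^T(Pb+q)=d^Ty(b).$$
The objective in (3) is therefore at most $c^Tx+d^Ty(0)+\max_bd^Ty(b)$. This is at most twice the cost of the given policy. □

When $A=0$, the fully-adaptable cost is the maximum of $\sum_jw_jb_j$ over the same pairs $(b,w)$. Up to a factor two, affine policies thus replace each product $w_jb_j$ by its concave envelope on $[0,\nu_j]\times[0,1]$.

## 5 Optimality of affine policies and sets with few extreme points

In this section we complete the picture for simplices and for sets with a few additional extreme points.

**Theorem 4**

(a) *$\rho(\mathcal U)=1$ if and only if there are a simplex $S\subseteq\mathcal U$, of any dimension, and an affine map $\Psi:\mathcal U\to S$ with $\Psi(b)\ge b$ for all $b\in\mathcal U$.*

(b) *If $\mathcal U$ is a polytope with $\dim\mathcal U+1+t$ extreme points, then $\rho(\mathcal U)\le t+1$. For every $t$, full-dimensional examples come arbitrarily close to this bound.*

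*Proof* (a) The barycentric coordinates of $\Psi(b)$ give a cover with factor one.

Conversely, take such a cover, and write $p(b)$ for the row vector of weights. Let $M(i,i')=p_{i'}(v^i)$, a stochastic matrix. The Cesàro limit of its powers is $\sum_\alpha f_\alpha\pi_\alpha$, where $\alpha$ runs over the recurrent classes. The row $\pi_\alpha$ is the stationary distribution of class $\alpha$, and the column $f_\alpha$ lists the probabilities of absorption into it.

Put $u^\alpha=\sum_i\pi_\alpha(i)v^i\in\mathcal U$. For every $n$,
$$b\le\Phi^{n+1}(b)=\sum_i(p(b)M^n)_i\,v^i.$$
Averaging over $n$ and passing to the limit gives $b\le\sum_\alpha(p(b)f_\alpha)\,u^\alpha$. The weights are affine, non-negative and sum to one. Finally, $p(u^\alpha)f_{\alpha'}=\pi_\alpha Mf_{\alpha'}$ is one if $\alpha=\alpha'$ and zero otherwise. Hence the $u^\alpha$ are affinely independent.

(b) Let $v^1,\dots,v^N$ be the extreme points. The space $\{a\in\mathbb R^N:\sum_ia_i(1,v^i)=0\}$ has dimension $t$. By Auerbach's lemma and the Hahn–Banach theorem, it has a basis $a^1,\dots,a^t$ with $\|a^r\|_1=1$ and biorthogonal functionals $\phi_r$ of norm one on $\ell_1^N$. For a convex combination $b=\sum_i\alpha_iv^i$, define
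$$\omega(b)=\alpha-\sum_r\phi_r(\alpha)a^r+\sum_r|a^r|,$$
with absolute values taken entrywise. This does not depend on the choice of $\alpha$, and it is affine in $b$. It is non-negative because $|\phi_r(\alpha)|\le1$. Its entries sum to $1+t$, and $\sum_i\omega_i(b)v^i\ge b$. Thus $\rho\le t+1$.

For sharpness, let $k=t+1$ and $s\ge2$, and index the coordinates by $j\in\{1,\dots,s\}^k$. Let $u^{a,i}$ be the indicator vector of $\{j:j_a=i\}$. The convex hull of these vectors has $ks$ extreme points and dimension $k(s-1)$, as required. In (2), take
$$b^0=\frac es,\qquad g^j=\frac1k\sum_au^{a,j_a},\qquad x_j=\frac{X}{s^k},\qquad X=\Big(\frac1k+\frac1s\Big)^{-1}.$$
Write $\hat b=(1,b)$. For each $a$, the point $b^0$ is the average of $u^{a,1},\dots,u^{a,s}$, so $\hat b^0-\hat u^{a,i}/s\in\mathcal C$. Hence
$$\hat b^0-Gu^{a,i}=\frac Xk\Big(\hat b^0-\frac{\hat u^{a,i}}s\Big)+\Big(1-\frac Xk-\frac{X(k-1)}{ks}\Big)\hat b^0\in\mathcal C .$$
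By convexity the solution is feasible. Its value $X$ tends to $t+1$ as $s\to\infty$. Remark 1 makes the example full-dimensional. □

## 6 From affine policies to dominating simplices

We now ask whether Theorem 4(a) has an approximate form. Let $\sigma(\mathcal U)$ be the least factor of an affine cover with at most $m+1$ points. Let $\kappa(\mathcal U)$ be defined in the same way, but with arbitrary convex weights in place of affine ones. Thus $\kappa$ is the least scaling at which the convex hull of $m+1$ scenarios dominates $\mathcal U$. It underlies the guarantees in [5, Sect. 6] and [2].

Clearly $\max(\rho,\kappa)\le\sigma$. The next theorem bounds $\sigma$ in terms of $\rho$.

**Theorem 5** *Let $k=m+1$. There is an absolute constant $C$ such that, for every $\mathcal U$ and every integer $n\ge1$,*
$$\sigma(\mathcal U)\le C\,n^4\ln(nk)\,k^{1/n}\,\rho(\mathcal U)^{n+1}.$$
*In particular, $\sigma(\mathcal U)\le\exp\big(O(\sqrt{\ln k\,\ln2\rho(\mathcal U)})\big)$.*

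Hence $\rho=m^{o(1)}$ along a family of sets if and only if $\sigma=m^{o(1)}$. The proof views an optimal cover as a Markov chain, runs it for $n$ steps, and samples the intermediate states.

Fix a cover with factor $\rho$ and at most $k^2$ points. Let $b^0$ be the centroid of $\mathcal U$ in its affine hull. The Minkowski–Radon inequality [14] states that $b^0+(b^0-b)/m\in\mathcal U$ for all $b\in\mathcal U$. Every affine function $p$ that is non-negative on $\mathcal U$ therefore satisfies $p(b)\le kp(b^0)$. In particular, $b^0\ge e/k$.

Put $\pi_i=p_i(b^0)$. Discard the indices with $\pi_i=0$, whose weights vanish on $\mathcal U$. With $M(i,i')=p_{i'}(v^i)$, we have for all $t\ge1$
$$M^t(i,i')\le k\pi_{i'},\qquad\Phi^t(v^i)=\sum_{i'}M^t(i,i')v^{i'},\qquad b\le\rho^t\Phi^t(b).\tag{4}$$
For an index $a$ and a coordinate $j$, define
$$f_t(i)=\frac{M^t(a,i)}{\pi_i},\qquad g_t(i)=\Phi^{n-t}(v^i)_j,\qquad Z=\Phi^n(v^a)_j .$$
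Then $Z=\sum_i\pi_if_t(i)g_t(i)$ for $1\le t\le n$. We show that for some $t$, a substantial part of this sum comes from bounded terms. Let $T=2k^{1+1/n}$.

**Lemma 3** *Suppose $Z\ge1/k$. Let $\varphi_t(i)=f_t(i)g_t(i)/Z$ if this is at most $T$, and $\varphi_t(i)=0$ otherwise. Then $\sum_i\pi_i\varphi_t(i)\ge1/(2n)$ for some $1\le t\le n$.*

*Proof* Draw a path $(X_1,\dots,X_n)$ with probability
$$M(a,X_1)M(X_1,X_2)\cdots M(X_{n-1},X_n)\,g_n(X_n)/Z .$$
Then $X_t$ has law $\pi f_tg_t/Z$. Define
$$F_t=\frac{f_t(X_t)g_t(X_t)}Z,\qquad R_t=\frac{g_t(X_t)f_{t+1}(X_{t+1})}{kZ}.$$
By (4),
$$\mathbb E R_t=\sum_{i,i'}\frac{\pi_if_t(i)M(i,i')g_{t+1}(i')}{Z}\cdot\frac{g_t(i)f_{t+1}(i')}{kZ}\le1 .$$
Since $f_1\le k$ and $g_n/Z\le k$, regrouping the factors gives
$$\prod_{t=1}^nF_t=f_1(X_1)\,\frac{g_n(X_n)}Z\prod_{t=1}^{n-1}kR_t\le k^{n+1}\prod_{t=1}^{n-1}R_t .$$
Apply the arithmetic–geometric mean inequality to $1,R_1,\dots,R_{n-1}$. This yields $\mathbb E\min_tF_t\le k^{1+1/n}$. By Markov's inequality, $\min_tF_t\le T$ with probability at least $1/2$. Some $t$ therefore has $\Pr[F_t\le T]\ge1/(2n)$, and this probability equals $\sum_i\pi_i\varphi_t(i)$. □

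*Proof of Theorem 5* Draw a multiset $I$ of $s=\lceil64nT\ln(nk)\rceil$ independent indices from $\pi$. We require two properties.

- For every $(a,j)$ with $Z\ge1/k$, the sample mean of the function given by Lemma 3 is at least $1/(4n)$.
- For every $(a,t)$, the sample mean of $f_t$ is at most $2$.

The first function takes values in $[0,T]$. The second takes values in $[0,k]$ and has mean one. By the Chernoff bounds, each requirement fails with probability at most $\exp(-s/(16nT))\le(nk)^{-4}$. There are at most $nk^3$ requirements, so some sample satisfies all of them.

Coordinates with $Z<1/k$ are dominated by $b^0$. Hence, for every $a$,
$$\Phi^n(v^a)\le b^0+4n\sum_{t=1}^n\sum_{i\in I}\frac{M^t(a,i)}{s\pi_i}\,\Phi^{n-t}(v^i).$$
The weights on the right sum to at most $1+8n^2$. The points belong to $\mathcal U$ and do not depend on $a$. Multiply by $p_a(b)$, sum over $a$, and use (4). We obtain an affine cover with at most $ns+1$ points and factor $9n^2\rho^{n+1}$.

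Divide these points into at most $k$ groups of size at most $r=\lceil(ns+1)/k\rceil$. Replace each group by its average, and give this average the total weight of the group. Each point is at most $r$ times the average of its group, so the factor grows by at most $r$. This proves the first bound.

For the second, take $n=\lceil\sqrt{\ln k/\ln2\rho}\,\rceil$ and note that $2\rho\le2\sqrt m\le k$ by Sect. 3. □

## 7 A large gap example for dominating simplices

In this section we show that the dependence on $m$ in Theorem 5 is necessary.

**Theorem 6** *There is an absolute constant $c>0$ with the following property. For all sufficiently large $m$ and all $1<\lambda\le m^c$, some full-dimensional polytope $\mathcal U\subset\mathbb R^m_+$ satisfies*
$$\rho(\mathcal U)\le\lambda,\qquad\sigma(\mathcal U)\ge\kappa(\mathcal U)\ge\frac1{20}\exp\left(c\,\ln\lambda\,\sqrt{\frac{\ln m}{\ln2\lambda}}\right).$$

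For $\lambda\ge2$ this matches Theorem 5 up to the constant in the exponent. For fixed $\lambda=1+\varepsilon$ the lower bound still tends to infinity.

The set will encode a Markov chain. Each step has low rank, which keeps the dimension small. The composition of the steps cannot be dominated by mixtures of few distributions. We begin with the matrix used in one step. Matrices of low rank and nearly full non-negative rank were constructed in [17]. We need a related property that survives domination and tensor powers.

**Lemma 4** *There are absolute constants $D$ and $c_0>0$ such that, for all large $q$, there are a stochastic $q\times q$ matrix $P$ and a set $E$ of its positions with these properties:*

(i) *$P$ has rank at most $\sqrt q$ and column sums at most $4$.*

(ii) *Each row has at most $q^{1-c_0}$ positions in $E$, and mass at most $q^{-c_0}$ outside $E$.*

(iii) *$E$ contains no $D\times D$ submatrix.*

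*Proof* Choose an integer $K\ge11$ so large that $D=\lceil800\ln K\rceil$ satisfies $K\ge100D^2\ln K$. Let $\ell=\lfloor\ln q/(8\ln K)\rfloor$ and $r=K\ell$. Draw $u_1,\dots,u_q,v_1,\dots,v_q$ independently and uniformly from $\{-1,1\}^r$. Put
$$W(a,b)=\frac{(u_a^Tv_b)^{2\ell}}{\mathbb E(u_1^Tv_1)^{2\ell}},\qquad E=\{(a,b):(u_a^Tv_b)^2\ge\ell r/6\}.$$
Counting the terms in which $\ell$ distinct indices each occur twice shows that the denominator is at least $\ell!\,(r-\ell)^\ell\ge(\ell r/3)^\ell$. Thus $W\le(3K)^\ell\le q^{1/4}$ everywhere, and $W\le2^{-\ell}$ outside $E$. Counting monomials gives
$$\operatorname{rank}W\le\binom{r+2\ell}{2\ell}\le K^{4\ell}\le\sqrt q .$$

Given $u_a$, the entries in row $a$ are independent with mean one, and likewise for columns. By Hoeffding's inequality, all row and column sums lie in $[q/2,2q]$ with probability $1-o(1)$. Normalize the rows to obtain $P$. This gives (i).

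Each position lies in $E$ with probability at most $2\exp(-\ell/12)$. By the Chernoff bound, with probability $1-o(1)$ every row has at most $4q\exp(-\ell/12)$ positions in $E$. Its mass outside $E$ is at most $2^{1-\ell}$. This gives (ii) with $c_0=1/(100\ln K)$.

Except with probability $q^2\exp(-r/(2D^2))=o(1)$, we have $|u_a^Tu_{a'}|\le r/D$ for all $a\ne a'$. Condition on such vectors. Every signed sum of $D$ of them has squared norm at most $2rD$. If column $b$ meets $D$ given rows in $E$, one of these signed sums has inner product at least $D\sqrt{\ell r/6}$ with $v_b$. For large $q$, the probability of this is at most $2^D\exp(-D\ell/24)\le q^{-3}$. The expected number of $D\times D$ submatrices in $E$ is therefore at most $q^{2D}q^{-3D}=o(1)$. □

We express the obstruction through Wyner's common information [19], in the relaxed form of [13]. Its use for non-negative factorizations follows Braun and Pokutta [7]. Below, $I$ denotes mutual information with natural logarithms.

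**Lemma 5** *Let $(X_i,Y_i)$, $1\le i\le n$, be independent pairs, with $X_i$ uniform and $Y_i$ drawn from row $X_i$ of $P$. There is an absolute constant $C_1\ge1$ such that every finite random variable $Z$, jointly distributed with $X$ and $Y$, satisfies*
$$I(X,Y;Z)+C_1\,I(X;Y\mid Z)\ge n(\ln q-C_1).$$

*Proof* First let $n=1$. Given $Z=z$, let $\gamma$ be the law of $(X,Y)$, with marginals $\mu$ and $\nu$. Put $F(a,b)=\max(\mu(a),\nu(b),1/q)$. We use the variational inequality
$$\mathrm{KL}(\gamma\,\|\,\gamma')\ge\mathbb E_\gamma\ln f-\ln\mathbb E_{\gamma'}f,\qquad f>0.\tag{5}$$
By Lemma 4(i), $F$ has mean at most $6/q$ under the unconditional law of $(X,Y)$. Applying (5) and averaging over $z$ gives
$$I(X,Y;Z)\ge\ln(q/6)-\mathbb E\ln(1/F).\tag{6}$$

Let $E_t$ be the set of $(a,b)\in E$ with $\mu(a),\nu(b)\le2^{-t}$, and let $\delta_t=(\mu\otimes\nu)(E_t)$. We bound $\delta_t$ by the counting argument of [16]. Draw $D$ rows from $\mu$ and $D$ columns from $\nu$, independently. By two applications of Jensen's inequality, all $D^2$ pairs lie in $E_t$ with probability at least $\delta_t^{D^2}$. By Lemma 4(iii), this event forces a repeated row or column of mass at most $2^{-t}$. Hence $\delta_t^{D^2}\le D^22^{-t}$.

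Let $\eta=1/(2D^2)$, and take $f=F^{-\eta}$ on $E$ and $f=1$ elsewhere. Then
$$\mathbb E_{\mu\otimes\nu}f\le1+\sum_{t\ge0}2^{\eta(t+1)}\delta_t\le C_0$$
for an absolute constant $C_0$. Apply (5) with $\gamma'=\mu\otimes\nu$ and average over $z$. Using Lemma 4(ii) outside $E$, we obtain
$$\mathbb E\ln(1/F)\le\frac{I(X;Y\mid Z)+\ln C_0}{\eta}+q^{-c_0}\ln q .$$
Together with (6), this proves the case $n=1$.

For general $n$, put $Z_i=(Z,X_{<i},Y_{<i})$. The chain rule and independence give
$$I(X,Y;Z)=\sum_iI(X_i,Y_i;Z_i),\qquad I(X;Y\mid Z)\ge\sum_iI(X_i;Y_i\mid Z_i).$$
Now sum the inequalities for the individual pairs. □

We can now fix the parameters:
$$c_1=\frac1{64C_1},\qquad n=\left\lfloor\sqrt{\frac{c_1\ln2\,\ln m}{\ln2\lambda}}\right\rfloor,\qquad q=\big\lceil m^{1/(n-1/3)}\big\rceil .$$
For sufficiently small $c$ and large $m$, the integer $q$ is large uniformly in $\lambda$, and
$$2/c_0\le n\le c_1\ln q,\qquad m\le q^{n-1/3}\le2m.\tag{7}$$
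Let $\Omega=\{1,\dots,q\}^n$. For $a\in\Omega$, let $P_a$ be row $a$ of $P^{\otimes n}$, and let $T_a=\{b\in\Omega:(a_i,b_i)\in E\ \forall i\}$. Then
$$|T_a|\le q^{n-2},\qquad P_a(T_a)\ge1-nq^{-c_0}.$$
The set $\Omega$ is too large to index the coordinates of $\mathcal U$, so we compress it by hashing.

**Lemma 6** *There is a stochastic matrix $H$, with rows indexed by $\Omega$ and $q^{n-1}$ columns, that has the following property. Suppose that $1\le\kappa\le q^{1/8}$, that $\nu$ is a distribution on $\Omega$, and that*
$$P_aH\le\kappa\,\nu H+\xi,\qquad\xi\ge0,\quad\|\xi\|_1\le1/20 .$$
*Then $P_a\{b:P_a(b)>2\kappa\nu(b)\}\le1/2$.*

*Proof* Give each $b\in\Omega$ a list of $s=\lceil\sqrt q\rceil$ independent uniform columns. Let row $b$ of $H$ be the empirical distribution of this list. Put $\epsilon=q^{-1/8}/20$.

Fix $a$ and $b$, and condition on all other lists. Each entry of the list of $b$ occurs in a list from $T_a\setminus\{b\}$ with probability at most $s/q$. By the Chernoff bound, more than $\epsilon s$ entries do so with probability at most $\exp(-\epsilon s)<q^{-3n}$. Fix the lists so that this happens for no pair $(a,b)$.

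Let $T=\{b\in T_a:P_a(b)>2\kappa\nu(b)\}$, and let $S$ be the union of the lists of its elements. Then
$$(P_aH)(S)\ge P_a(T),\qquad(\nu H)(S)\le\nu(T)+\epsilon .$$
The hypothesis gives $P_a(T)\le P_a(T)/2+1/10$, so $P_a(T)\le1/5$. Adding the mass outside $T_a$ proves the claim. □

*Proof of Theorem 6* Consider a Markov chain with layers $0,\dots,n+1$. Layers $0,\dots,n$ are copies of $\Omega$. The step into layer $t\le n$ applies $P$ to coordinate $t$ and keeps the other coordinates. The step into layer $n+1$ applies $H$. The $q^{n-1}$ states of that layer are absorbing.

The transition matrix $M$ has rank at most $nq^{n-1/2}+q^{n-1}$. By (7), this is at most $m'=m-q^{n-1}$. Hence there is an injective affine map $\Lambda$ from the row space of $M$ to $\mathbb R^{m'}$ that sends all rows into $[1/\lambda,1]^{m'}$.

For a state $\omega$ in layer $t$, let $o(\omega)$ be the distribution of the state at which the chain is absorbed. Define
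$$v^\omega=\big(\lambda^{-t}o(\omega),\ \Lambda(M(\omega,\cdot))\big)\in\mathbb R^m_+,\qquad\mathcal U=\operatorname{conv}\{v^\omega\}.$$
We leave the coordinates unnormalized, since scaling affects neither $\rho$ nor $\kappa$.

*Claim* $\rho(\mathcal U)\le\lambda$.

Applying $\Lambda^{-1}$ to the second block gives an affine map $p$ from $\mathcal U$ to probability vectors, with $p(v^\omega)=M(\omega,\cdot)$. It suffices to check that $v^\omega\le\lambda\sum_{\omega'}M(\omega,\omega')v^{\omega'}$. This holds in the first block because $o(\omega)=\sum_{\omega'}M(\omega,\omega')o(\omega')$ and the layer increases by at most one. It holds in the second block because all entries there lie in $[1/\lambda,1]$. Lemma 1 proves the claim.

*Claim* $\kappa(\mathcal U)\ge\min(\lambda^{n+1}/20,\ q^{c_1})$.

Suppose that $N\le m+1$ scenarios dominate $\mathcal U$ with a factor $\kappa\ge1$ below this value. The first block of scenario $z$ is at most $\nu_zH$ plus a non-negative vector of mass at most $\lambda^{-n-1}$, for some distribution $\nu_z$ on $\Omega$.

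The state $a$ in layer $0$ has first block $P_aH$. Let $\alpha(a,z)$ be the convex weights used to dominate it, and put $\nu^a=\sum_z\alpha(a,z)\nu_z$. Lemma 6 applies to $\nu^a$.

Draw $(X,Y)$ as in Lemma 5. Call $(a,b)$ *good* if $P_a(b)\le2\kappa\nu^a(b)$. The probability $\theta$ that $(X,Y)$ is not good is at most $1/2$. On a good pair, choose $Z=z$ with probability $\alpha(a,z)\nu_z(b)/\nu^a(b)$. On any other pair, let $Z=(*,a)$. The entropy of $Z$ gives
$$I(X,Y;Z)\le\ln2+(1-\theta)\ln N+\theta\,n\ln q .$$

The values $(*,a)$ contribute nothing to $I(X;Y\mid Z)$. For the other values,
$$\Pr[a,b,z]\le2\kappa\,q^{-n}\alpha(a,z)\,\nu_z(b).$$
Using $\nu_z$ as a reference distribution for $Y$, and then $\ln x\le x$, we get
$$I(X;Y\mid Z)\le\sum_{a,\ z\le N}\Pr[a,z]\,\ln\frac{2\kappa\,q^{-n}\alpha(a,z)}{\Pr[a,z]}\le\ln2\kappa+1 .$$
Lemma 5 now yields
$$(1-\theta)(n\ln q-\ln N)\le C_1n+\ln2+C_1(\ln2\kappa+1).$$
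By (7) and $\kappa\le q^{c_1}$,
$$n\ln q-\ln N\le8C_1(n+\ln\kappa)\le\tfrac14\ln q .$$
Thus $N\ge q^{n-1/4}\ge mq^{1/12}>m+1$, a contradiction. This proves the claim.

Finally, $q^{c_1}\ge m^{c_1/n}$. Substituting the value of $n$ in the second claim gives the stated bound. Remark 1 makes $\mathcal U$ full-dimensional. □

## 8 Conclusions

For model (1), the worst-case performance of affine policies on a given uncertainty set equals the trace invariant (2), which is efficiently computable for polytopes given by inequalities. On down-monotone sets it is determined, within a factor two, by the overlap of the set with its polar. Self-polarity is the property that makes the hypersphere extremal, which answers the geometric question raised in [5].

Affine domination by a simplex accounts for every set on which affine policies are always optimal. It accounts for a bounded ratio up to a loss of $\exp(O(\sqrt{\log m}))$, and a loss of this order does occur.

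Two questions remain. We have not determined the best constant in that exponent. We also lack a formula for the worst ratio on an arbitrary set when the number of second-stage variables is limited and $B$ has entries of both signs.
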